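# Phase separation in semilinear optimal control problems with box and volume constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tracking of a constant target by the solution of $-\varepsilon^2\Delta y+\psi(y)=u$, with $\psi$ increasing, under the constraints $0\le u\le1$ and $\int u=m$. There is no control cost and no convexity assumption. Under a nondegeneracy condition on an explicit function of one variable, we describe all globally optimal controls for small $\varepsilon$. Outside a layer of measure $O(\varepsilon)$ they take exactly one or exactly two values. In the second case, although no perimeter is penalized, the phases converge along subsequences to a solution of a capillarity problem, and the first order term of the volume multiplier is proportional to the mean curvature of the interface. Under further conditions the optimal controls take only the values $0$ and $1$, and their limits solve the isoperimetric problem in the domain.

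*Key words and phrases.* optimal control, topology optimization, semilinear equation, volume constraint, Γ-convergence, perimeter.

## 1. Introduction

We investigate the shape of the solutions to the control problem

$$\min_{u\in U_{ad}} J(y_u),\qquad -\varepsilon^2\Delta y_u+\psi(y_u)=u,\quad y_u\in H^1_0(D), \tag{1.1}$$

where $D\subset\mathbb R^N$ is a bounded domain, $y^\dagger$ is a constant and

$$J(y)=\frac12\int_D(y-y^\dagger)^2,\quad U=\{u\in L^2(D):0\le u\le1\},\quad U_{ad}=\Big\{u\in U:\int_Du=m\Big\}.$$

Amstutz and Laurain [4], following [3], developed a semismooth Newton method for such problems with topology optimization in view. Their analysis rests on a condition [4, Assumption 4.3] which makes the reduced cost convex. They proved that $[0<u<1]$ has empty interior when $\psi=0$ and the target is harmonic. For nonlinear equations they reported piecewise constant controls with intermediate values. These experiments use a constant target and nonlinearities $\psi(at)$ with $a=10^2$ and $a=10^3$. Multiplying the state and the target by $a$ turns them into (1.1) with $\varepsilon^2=1/a$. Our $\varepsilon$ is therefore unrelated to the regularization parameter of [4].

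Without convexity, optimal controls are known to be nonunique for suitably chosen targets [9, 25]. Bang-bang properties and free boundary regularity have been obtained for some nonconvex classes [12, 22]. In the logistic model of [22] the optimal sets fragment as the diffusion vanishes. Limits of optimal values under singular perturbations were studied in [19]. When a bound on the perimeter is wanted, it is usually built into the cost through a Modica–Mortola term [23, 7, 21]. The gradient-free perimeter approximation of [5] and the nonlocal energies of [1] are the closest precedents known to us. There too the energy is designed to have two wells.

The main contribution of this paper is to show that (1.1) can generate a perimeter by itself. The behaviour for small $\varepsilon$ is decided by the function $f(s)=\frac12(\psi^{-1}(s)-y^\dagger)^2$ and its convex envelope at the mean density $m/|D|$. We assume that $D$ is of class $C^2$ or a convex polytope, and we exclude degenerate contacts with the envelope (Assumptions 2.1 and 2.2). Theorem 5.1 then gives the following alternative.

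- If $f$ touches its envelope at $m/|D|$, every optimal control is exactly constant outside a boundary layer of width $O(\varepsilon)$. The two nonlinearities and the target used in [4, Section 6.2] fall into this case.
- Otherwise every optimal control takes exactly two values outside a set of measure $O(\varepsilon)$. Along subsequences the phases converge to a minimizer of perimeter plus wetting energy, the layer converges in the Hausdorff distance, and the multiplier obeys a Gibbs–Thomson law.

The second case needs a nonlinear $\psi$, and it lies outside the convex regime of [4]. It occurs for $\psi=\arctan$. With this nonlinearity and a large target, the optimal controls are characteristic functions for small $\varepsilon$, and their limits are isoperimetric sets. The results are asymptotic: we give no explicit threshold for $\varepsilon$, and we do not describe intermediate values inside the layer.

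The cost contains no derivative. An interface costs energy only because the box constraint bounds $\Delta y$, and this pointwise constraint is destroyed by the usual cut-and-paste constructions. We overcome this with a cut-off that pushes the control into the interior of the box (Lemma 3.3). The exact plateaus come from an energy method in the spirit of Bernis [6]. They are a spatial counterpart of the finite arrival time in Fuller's problem [15]. We also borrow several ideas: blow-up [14], cell formulas for second order energies [13], Dirichlet wall energies [24], exact penalization of the volume [10], and uniform convergence of interfaces [8]. The Gibbs–Thomson law for the Modica–Mortola energy is due to [20].

Section 2 contains the assumptions and the optimality conditions, and Section 3 the tools for modifying a state. The Γ-limit is computed in Section 4. The structure theorem is proved in Section 5. Section 6 treats binary controls and Section 7 gives examples. Standard elliptic estimates are collected in Appendix A.

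## 2. Problem statement and optimality conditions

**Assumption 2.1.**

(a) $D\subset\mathbb R^N$, $N\ge2$, is bounded, open and connected, and is of class $C^2$ or a convex polytope. Moreover $0<m<|D|$ and $y^\dagger\in\mathbb R$.

(b) $\psi\in C^2(\mathbb R)$, $\psi'>0$, $\psi(0)=0$, and $\psi(b)=1$ for some $b>0$.

By comparison, $0\le y_u\le b$ for $u\in U$. We set $\kappa=\min_{[0,b]}\psi'$. Optimal controls exist by weak compactness, and "optimal" always means globally optimal.

Let $f^{**}$ be the convex envelope on $[0,1]$ of $f(s)=\frac12(\psi^{-1}(s)-y^\dagger)^2$. Let $s\mapsto c_0-\lambda_0s$ be its tangent at $\bar m=m/|D|$. On $[0,b]$ we define

$$W(t)=\tfrac12(t-y^\dagger)^2+\lambda_0\psi(t)-c_0\ \ge0,\qquad W_\lambda=W+(\lambda-\lambda_0)\psi .$$

The elements of $Z=[W=0]$ are called *wells*. The convex hull of $\psi(Z)$ contains $\bar m$.

**Assumption 2.2.**

(a) Either $Z=\{\alpha\}$ (*one phase*), or $Z=\{\alpha,\beta\}$ with $\psi(\alpha)<\bar m<\psi(\beta)$ (*two phases*).

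(b) If $a\in Z\cap(0,b)$ (*interior well*), then $W''(a)>0$. If $a\in Z\cap\{0,b\}$ (*endpoint well*), then $W'(a)\ne0$.

Both assumptions are in force throughout. In the one-phase case $\psi(\alpha)=\bar m$, so the well is interior. Assumption 2.2 holds with one phase if $f''>0$ on $[0,1]$, and with $Z=\{0,b\}$ if $f''<0$ on $[0,1]$. Note that

$$\psi'(t)^2f''(\psi(t))=1+\psi''(t)\,\frac{y^\dagger-t}{\psi'(t)} . \tag{2.1}$$

For $u\in U$ we introduce the first order cost

$$I_\varepsilon(u)=\frac1\varepsilon\Big(J(y_u)+\lambda_0\int_Du-c_0|D|\Big).$$

On $U_{ad}$ we have $J(y_u)=|D|f^{**}(\bar m)+\varepsilon I_\varepsilon(u)$.

We identify functions on $D$ with their dilates on $G=\varepsilon^{-1}D$. Derivatives and balls refer to $G$ unless $D$ is mentioned. The letters $C,c$ denote positive constants independent of $\varepsilon$ and $u$, and $\varepsilon$ is small unless stated otherwise. With $\mathcal Az=-\Delta z+\psi(z)$, the state equation reads $\mathcal Ay=u$. Green's formula gives

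$$\varepsilon^{1-N}I_\varepsilon(u)=\int_GW(y)+\lambda_0\int_{\partial G}|\nabla y| . \tag{2.2}$$

Since $|\nabla y|\le C$ by Lemma A.1,

$$\Big|\,I_\varepsilon(u)-\varepsilon^{N-1}\int_GW(y)\Big|\le C . \tag{2.3}$$

The adjoint state $p\in H^1_0(G)$ solves $-\Delta p+\psi'(y)p=y^\dagger-y$. The maximum principle and Lemma A.1 give $|p|+|\nabla p|+|\Delta p|\le C$. An optimal control maximizes $\int p\tilde u$ over $\tilde u\in U_{ad}$. Hence, as in [4, Theorem 2.3], there is a multiplier $\lambda$ such that $w=p-\lambda$ satisfies

$$u=1\ \text{ a.e. in }[w>0],\qquad u=0\ \text{ a.e. in }[w<0]. \tag{2.4}$$

The multiplier is unique, because $p$ is continuous, $D$ is connected and $0<m<|D|$. The adjoint equation becomes

$$\Delta w=\psi'(y)w+W_\lambda'(y). \tag{2.5}$$

**Remark 2.3.** Assumption 4.3 of [4] requires $1+\psi''(y)p$ to be uniformly positive for all $u\in U$. For $u\equiv\psi(t)$, Lemma A.2 shows that this quantity tends to (2.1) away from the boundary. In the two-phase case $f$ is not convex, so that assumption fails for small $\varepsilon$.

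## 3. Modification of states

### 3.1. The transition set

We fix $\delta>0$ so small that the intervals $N_a=\{t\in[0,b]:|t-a|\le\delta\}$, $a\in Z$, are disjoint and the following holds, with $c$ independent of $\delta$.

- For an interior well, $W''\ge c$ and $c\le\psi\le1-c$ on $N_a$.
- For an endpoint well, $|W'|\ge c$ on $N_a$.

One more smallness condition on $\delta$ is imposed in Lemma 5.2. Let $\chi$ be a Lipschitz function equal to $a$ on each $N_a$. Given $u\in U$ with state $y$, we set

$$\Gamma=\partial G\cup\{x\in G:\operatorname{dist}(y(x),Z)\ge\delta\},\qquad\rho=\operatorname{dist}(\cdot,\Gamma).$$

On each component of $G\setminus\Gamma$, $\chi(y)$ is a constant well. The bound $|\nabla y|\le C$ gives

$$|\nabla\chi(y)|\le CW(y),\qquad \int_{B_1(x)}W(y)\ge c_*>0\quad\text{if }x\in\Gamma,\ B_1(x)\subset G. \tag{3.1}$$

We write $\#A$ for the number of closed unit lattice cubes that meet $A$.

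**Lemma 3.1.** *If $I_\varepsilon(u)\le M$, then $\Gamma$ is covered by $C_M\varepsilon^{1-N}$ balls of radius $2$. Consequently, for fixed $L$ and $c$, both $\#[\rho\le L]$ and $\int_Ge^{-c\rho}$ are $O(\varepsilon^{1-N})$.*

*Proof.* Take a maximal $2$-separated subset of $\Gamma$. At most $C\varepsilon^{1-N}$ of its points lie within distance $1$ of $\partial G$. The number of the others is bounded using (3.1) and (2.3). ∎

### 3.2. Relaxation of the box constraint

Let $d(s)=\operatorname{dist}(s,[0,1])$ and $K=|\lambda_0|+\kappa^{-1}\max_{[0,b]}|t-y^\dagger|$. For a function $z$ of class $H^2$ with $0\le z\le b$ and $z=0$ on $\partial G$, and a Borel set $A$, we put

$$F(z,A)=\int_{A\cap G}\big(W(z)+Kd(\mathcal Az)\big)+\lambda_0\int_{A\cap\partial G}|\nabla z| .$$

The same notation is used when $G$ is replaced by $\mathbb R^N$ or by $\mathbb R^N_+=[x_N>0]$.

**Lemma 3.2.** *Let $z\in(H^2\cap H^1_0)(G)$ with $0\le z\le b$, and let $u$ be the pointwise projection of $\mathcal Az$ onto $[0,1]$. Then*

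$$\kappa\int_G|y_u-z|\le\int_Gd(\mathcal Az),\qquad\varepsilon^{1-N}I_\varepsilon(u)\le F(z,\overline G).$$

*Proof.* Test $\mathcal Az-\mathcal Ay_u$ with approximations of $\operatorname{sign}(z-y_u)$. This gives $\int|\psi(z)-\psi(y_u)|\le\int|\mathcal Az-u|=\int d(\mathcal Az)$, hence the first inequality. As in (2.2),

$$\int_G\Big(\tfrac12(z-y^\dagger)^2+\lambda_0\mathcal Az-c_0\Big)=\int_GW(z)+\lambda_0\int_{\partial G}|\nabla z| .$$

Replacing $(z,\mathcal Az)$ by $(y_u,u)$ changes the left-hand side by at most $K\int d(\mathcal Az)$. ∎

### 3.3. The cut-off lemma

Near an interior well $W$ is quadratic, whereas an ordinary cut-off violates the box constraint to first order. A high power of the cut-off avoids this. We fix $k=4(N+3)$.

**Lemma 3.3.** *Let $y$ be the state of $u\in U$, and let $a\in Z$. Suppose that $|y-a|\le\delta$ in a ball $B_3\subset G$. Let $0\le\zeta\le1$ with $\|\zeta\|_{C^2}\le M$, and set $z=y+\zeta^k(a-y)$. Then $W(z)\le W(y)$ in $B_3$, and on the concentric balls*

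$$\int_{B_1}d(\mathcal Az)\le C_M\int_{B_2}W(y).$$

*Proof.* The first claim follows from the monotonicity of $W$ on each side of $a$. A direct computation gives

$$\mathcal Az=(1-\zeta^k)u+\zeta^k\psi(a)+r,\qquad|r|\le C_M\zeta^{k-2}\big(|y-a|+|\nabla y|\big).$$

Let $a$ be interior, and put $\nu=\|y-a\|_{C^1(B_1)}$. The convex combination above lies in $[c\zeta^k,1-c\zeta^k]$. Therefore, in $B_1$,

$$d(\mathcal Az)\le(C_M\zeta^{k-2}\nu-c\zeta^k)^+\le C_M\nu^{k/2}.$$

By (A.1), $\nu^{k/2}\le C\|y-a\|^2_{L^2(B_1)}\le C\int_{B_1}W(y)$.

Now let $a=0$. The case $a=b$ is symmetric. Testing the state equation with a nonnegative cut-off gives $\int_{B_{3/2}}u\le C\int_{B_2}y$. Hence $\|\Delta y\|_{L^1(B_{3/2})}\le C\int_{B_2}y$. The interior $W^{1,1}$ estimate yields $\int_{B_1}|\nabla y|\le C\int_{B_2}y$. We conclude with $d(\mathcal Az)\le|r|$ and $y\le CW(y)$. ∎

## 4. Convergence of the first order cost

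### 4.1. Surface energies

We consider two kinds of model configuration.

- The *interface*, in the two-phase case: the domain is $\mathbb R^N$, and $v_0=\alpha$ for $x_N<0$, $v_0=\beta$ for $x_N>0$.
- The *wall* of a well $a$: the domain is $\mathbb R^N_+$, and $v_0=a$.

For each we fix a $C^2$ function $q=q(x_N)$ with values in $[0,b]$, equal to $v_0$ for $|x_N|\ge1$ and vanishing on the wall if there is one. Let $Q_R=(-R,R)^N$. A *competitor* in $Q_R$ is an $H^2_{loc}$ function $z$ with values in $[0,b]$ which vanishes on the wall and equals $q$ outside a compact subset of $Q_R$. The number

$$\inf\big\{(2R)^{1-N}F(z,Q_R):\ R\ge2,\ z\text{ a competitor in }Q_R\big\} \tag{4.1}$$

is denoted by $\sigma$ for the interface and by $\tau_a$ for the wall. It depends on $D$ and $m$ only through $\bar m$. For $v\in BV(D;Z)$, with jump set $S_v\subset D$, we define

$$\mathcal E(v)=\sigma\mathcal H^{N-1}(S_v)+\int_{\partial D}\tau_{v}\,d\mathcal H^{N-1}.$$

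The first term is absent in the one-phase case.

We shall use two elementary estimates. Suppose that the $H^2$ norms of $z$ on unit balls are bounded by $M$, and that $z$ is locally equal to a well outside a closed set $S\supset\partial G$. The Cauchy–Schwarz inequality and the trace theorem give

$$|F(z,A)|\le C_M\,\#(A\cap S). \tag{4.2}$$

Let $\Phi$ be a $C^2$ diffeomorphism with $|D\Phi-O|+|D^2\Phi|\le\eta\le\frac12$ for some orthogonal matrix $O$. It changes the Laplacian by at most $C\eta(|D^2z|+|\nabla z|)$, and the volume and surface elements by factors $1+O(\eta)$. Since $d$ is Lipschitz,

$$|F(z\circ\Phi^{-1},\Phi(A))-F(z,A)|\le C_M\,\eta\,\#(A\cap S), \tag{4.3}$$

where the first term is computed in $\Phi(G)$. A chart $\Phi$ in the variables of $D$ acts on $G$ through $\Phi_\varepsilon(x)=\varepsilon^{-1}\Phi(\varepsilon x)$, and $D^2\Phi_\varepsilon=O(\varepsilon)$.

### 4.2. The Γ-limit

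**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold. The numbers $\tau_a$ are finite, and $\sigma>0$ in the two-phase case. Let $\varepsilon_n\to0$, and write $y_n$ for the state of $u_n\in U$.*

1. *If $\sup_nI_{\varepsilon_n}(u_n)<\infty$, a subsequence of $(y_n)$ converges in $L^1(D)$ to some $v\in BV(D;Z)$.*
2. *If $y_n\to v\in BV(D;Z)$ in $L^1(D)$, then $u_n\rightharpoonup\psi(v)$ in $L^2(D)$ and $\liminf I_{\varepsilon_n}(u_n)\ge\mathcal E(v)$.*
3. *For each $v\in BV(D;Z)$ there are $u_n\in U$ with $y_n\to v$ in $L^1(D)$ and $I_{\varepsilon_n}(u_n)\to\mathcal E(v)$.*

*Proof.* We drop the index $n$.

*Step 1 (compactness):* By (3.1) and (2.3), in the variables of $D$,

$$\int_D|\nabla\chi(y)|\le\frac C\varepsilon\int_DW(y)\le C\,(I_\varepsilon(u)+C). \tag{4.4}$$

Thus $\chi(y)$ is bounded in $BV(D)$ and $\operatorname{dist}(y,Z)\to0$ in $L^2(D)$. This proves (1). The weak convergence in (2) follows from $u=\psi(y)-\varepsilon^2\Delta y$ in $D$.

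*Step 2 (upper bound):* Suppose first that $v=\alpha$ in $D\setminus E$ and $v=\beta$ in $D\cap E$, where $E$ is a smooth bounded open set with $\mathcal H^{N-1}(\partial E\cap\partial D)=0$. In the one-phase case $E=\emptyset$. Let $\Sigma=(\partial E\cap D)\cup\partial D$.

Choose one competitor for each model configuration, and extend it periodically in $x_1,\dots,x_{N-1}$. Let $R$ bound the sizes of the cells. Let $\mathcal E'$ be defined like $\mathcal E$, with the infima (4.1) replaced by the values of these competitors.

Fix $\eta>0$. Near $\mathcal H^{N-1}$-almost every point of $\Sigma$, a $C^2$ chart with orthogonal derivative at that point maps $(D,v)$ to a model configuration. Vitali's theorem gives finitely many such charts $\Phi_i:V_i\to Q_{r_i}$, defined near the disjoint sets $\overline V_i$, such that

$$|D\Phi_i-O_i|\le\eta/2,\qquad\mathcal H^{N-1}(\Sigma')\le\eta,\quad\text{where }\Sigma'=\Sigma\setminus\textstyle\bigcup_iV_i .$$

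In $G\cap\varepsilon^{-1}V_i$, let $\tilde z$ be the relevant periodic competitor composed with $(\Phi_i)_\varepsilon$. Elsewhere let $\tilde z=v$. At distance more than $2R$ from $\varepsilon^{-1}\Sigma'$, this function is of class $H^2$ and vanishes on $\partial G$. Set $z=\theta\tilde z$, where $0\le\theta\le1$ is bounded in $C^2$, vanishes within distance $3R$ of $\varepsilon^{-1}\Sigma'$, and equals $1$ beyond distance $4R$.

The set $\Sigma'$ is a compact subset of finitely many $C^1$ hypersurfaces. Its Minkowski content is therefore at most $C\eta$ [11, 3.2.39]. So the $4R$-neighbourhood of $\varepsilon^{-1}\Sigma'$ meets at most $C_R(\eta+o(1))\varepsilon^{1-N}$ lattice cubes. By (4.2) and (4.3),

$$\limsup\varepsilon^{N-1}F(z,\overline G)\le\mathcal E'(v)+C\eta,\qquad\int_Gd(\mathcal Az)=O(\varepsilon^{1-N}),$$

with $C$ independent of $\eta$. Lemma 3.2 provides controls with $y\to v$ and $\limsup I_\varepsilon(u)\le\mathcal E'(v)+C\eta$. Taking $v\equiv a$ and using $I_\varepsilon\ge-C$, we see that $\tau_a$ is finite. A diagonal argument now gives $\limsup I_\varepsilon(u)\le\mathcal E(v)$.

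Every $v\in BV(D;Z)$ is a strict $BV$ limit of functions of the above form [23, Lemma 1]. Traces converge in $L^1(\partial D)$ under strict convergence [2, Theorem 3.88]. Hence the upper bound holds for all $v$. Combined with (4.4) it gives $\mathcal H^{N-1}(S_v)\le C(\sigma\mathcal H^{N-1}(S_v)+C)$ for all $v$. This forces $\sigma>0$.

*Step 3 (flattening the phases):* To prove the lower bound we may assume that $I_\varepsilon(u)$ has a finite limit. Fix an integer $L\ge1$. There is $j\in\{1,\dots,L\}$ such that the integral of $W(y)$ over $G\cap[20j\le\rho<20j+20]$ is at most $C\varepsilon^{1-N}/L$. By mollifying $\rho$ we find $0\le\zeta\le1$, bounded in $C^2$, with $\zeta=0$ on $[\rho\le20j+8]$ and $\zeta=1$ on $[\rho\ge20j+12]$. Set

$$z=y+\zeta^k(\chi(y)-y).$$

Cover $[0<\zeta<1]$ by unit balls centred in this set, with bounded overlap of the doubled balls. Lemma 3.3 gives

$$\varepsilon^{N-1}F(z,\overline G)\le I_\varepsilon(u)+C/L . \tag{4.5}$$

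Moreover $z\to v$ in $L^1(D)$, $z=y$ near $\partial G$, and $z$ is bounded in $H^2$ on unit balls. It is locally equal to a well outside $S=[\rho\le20L+12]$, and $\#S\le C_L\varepsilon^{1-N}$ by Lemma 3.1.

*Step 4 (lower bound):* Put $\mu_\varepsilon(A)=\varepsilon^{N-1}F(z,\varepsilon^{-1}A)$. Let $\pi_\varepsilon$ give mass $\varepsilon^{N-1}$ to the point $\varepsilon x$, for each centre $x$ of a lattice cube meeting $S$. Along a subsequence these measures converge weakly\* on $\mathbb R^N$ to $\mu$ and $\pi$.

Let $\Sigma=S_v\cup\partial D$. Since $\mu_\varepsilon\ge-C\mathcal H^{N-1}|_{\partial D}$, the Lebesgue decomposition of $\mu$ reads

$$\mu=\xi\,\mathcal H^{N-1}|_\Sigma+\mu^s,\qquad\mu^s\ge0 .$$

By (4.5) and the arbitrariness of $L$, it suffices to prove that $\xi\ge\sigma$ a.e. on $S_v$ and $\xi\ge\tau_v$ a.e. on $\partial D$.

At almost every $x_0\in\Sigma$ there is a $C^2$ chart $\Phi$, with $\Phi(x_0)=0$ and $D\Phi(x_0)$ orthogonal, in which the blow-up of $v$ is a model configuration $v_0$. On $S_v$ we take a rigid motion, and on $\partial D$ a chart that flattens the boundary. By differentiation of measures, $V_r=\Phi^{-1}(Q_r)$ satisfies, for almost every $x_0$,

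$$\mu(V_r)=(\xi(x_0)+o(1))(2r)^{N-1},\qquad\pi(V_{2r})=O(r^{N-1}).$$

We use only radii for which $\mu_\varepsilon(V_r)\to\mu(V_r)$, which excludes countably many. Set $R=r/\varepsilon$ and $\hat z=z\circ\Phi_\varepsilon^{-1}$. Below, $o(\cdot)$ refers to $\varepsilon\to0$ followed by $r\to0$. By (4.3),

$$F(\hat z,Q_R)\le(\xi(x_0)+o(1))(2R)^{N-1},\qquad\int_{Q_R}|\hat z-v_0|=o(R^N).$$

Call a lattice cube in $Q_R$, inside the model domain, *exceptional* if it meets $[|x_N|\le1]$ or if $\hat z\not\equiv v_0$ on it. Such a cube meets that slab, or meets $\Phi_\varepsilon(S)$, or $\hat z$ equals the wrong well throughout it. There are therefore $o(R^N)$ exceptional cubes.

Fix $t\in(0,\frac12)$. For some integer $i\in[(1-t)R,R-1]$, the frame $Q_{i+1}\setminus Q_i$ contains $o(R^{N-1})$ exceptional cubes. Take $\theta\in C_c^2(Q_{i+1};[0,1])$, bounded in $C^2$ and equal to $1$ on $Q_i$. Then $z'=q+\theta(\hat z-q)$ is a competitor in $Q_{i+1}$. Only exceptional cubes contribute to its energy in the frame. Also $F(\hat z,Q_R\setminus Q_i)\ge-CtR^{N-1}$, because only the wall term can be negative. Hence

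$$F(z',Q_{i+1})\le(\xi(x_0)+Ct+o(1))(2R)^{N-1}.$$

We compare with (4.1) and let $t\to0$. This proves (2), and (3) follows from Step 2. ∎

## 5. Structure of the optimal controls

### 5.1. The main result

Let $\lambda$ be close to $\lambda_0$. For an interior well $a$, let $a_\lambda$ be the unique zero of $W_\lambda'$ in $N_a$. For an endpoint well, let $a_\lambda=a$. In the two-phase case we set $[\psi]=\psi(\beta)-\psi(\alpha)$ and consider the capillarity problem

$$\min\Big\{\sigma P(\Omega;D)+(\tau_\beta-\tau_\alpha)\mathcal H^{N-1}(\partial^*\Omega\cap\partial D):\ \Omega\subset D,\ |\Omega|=\frac{m-\psi(\alpha)|D|}{[\psi]}\Big\}, \tag{5.1}$$

where $P$ is the perimeter. Inside $D$, the boundary of a solution is an analytic hypersurface of constant mean curvature $H$, up to a closed set of dimension at most $N-8$ [17]. We take $H$ to be the sum of the principal curvatures, positive for balls.

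**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 hold. There exist $C,\varepsilon_0>0$ such that the following holds for $\varepsilon<\varepsilon_0$ and any optimal controls $u_\varepsilon$ of (1.1), with multipliers $\lambda_\varepsilon$.*

1. *We have $|\lambda_\varepsilon-\lambda_0|\le C\varepsilon$. There is a compact set $T_\varepsilon\subset\overline D$ with $|T_\varepsilon|\le C\varepsilon$ such that, on each component of $D\setminus T_\varepsilon$, $u_\varepsilon$ is a.e. equal to one of the constants $\psi(a_{\lambda_\varepsilon})$, $a\in Z$.*
2. *The optimal value is*
$$|D|f^{**}(\bar m)+\varepsilon\min\Big\{\mathcal E(v):v\in BV(D;Z),\ \int_D\psi(v)=m\Big\}+o(\varepsilon).$$
3. *In the one-phase case, $T_\varepsilon$ lies within distance $C\varepsilon$ of $\partial D$.*
4. *In the two-phase case, every sequence $\varepsilon_n\to0$ has a subsequence along which, for some solution $\Omega$ of (5.1),*
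$$u_\varepsilon\to\psi(\alpha)+[\psi]\mathbf 1_\Omega\ \text{ in }L^1(D),\qquad\frac{\lambda_\varepsilon-\lambda_0}{\varepsilon}\to-\frac{\sigma H}{[\psi]},$$
*and $T_\varepsilon$ converges to $\partial D\cup\operatorname{spt}|D\mathbf 1_\Omega|$ in the Hausdorff distance.*

The proof requires three lemmas. Lemma 5.2 produces plateaus when the multiplier is close to $\lambda_0$. Lemma 5.3 shows that it is. Lemma 5.4 keeps the transition set out of regions of low energy.

### 5.2. Exact plateaus

**Lemma 5.2.** *If $\delta$ is small enough, there are $\delta_1,L>0$ with the following property. Let $u\in U$ and $\lambda$ satisfy (2.4), with $|\lambda-\lambda_0|\le\delta_1$. Let $a=a(x)$ denote a well nearest to $y(x)$. Then $u=\psi(a_\lambda)$ a.e. in $G\cap[\rho\ge L]$, and*

$$|y-a_\lambda|+|\nabla y|+|\nabla w|+|\Delta y|+|\Delta w|\le Ce^{-c\rho}\quad\text{a.e. in }G. \tag{5.2}$$

*Proof.* By (2.5),

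$$-\Delta w+\psi'(y)(w-g)=0,\qquad g=-W_\lambda'(y)/\psi'(y).$$

Let $x_0\in G$ with $\rho(x_0)\ge L$, and centre all balls at $x_0$. The well $a$ is constant in $B_L$. We take $\delta_1$ small compared with $\delta$.

Suppose that $a$ is interior, and put $z=y-a_\lambda$. In $B_L$ we have $|z|+|g|\le C\delta$. Lemma A.2 gives $|w|\le C\delta+Ce^{-cL}$ in $B_2$. The state and adjoint equations yield

$$z\Delta w-w\Delta z=zW_\lambda'(y)+w\big(u-\psi(a_\lambda)\big)+w\big(\psi(a_\lambda)-\psi(y)+\psi'(y)z\big).$$

The first term is at least $cz^2$. The second is at least $c|w|$, by (2.4). The third is $O(|w|z^2)$. Hence, for small $\delta$,

$$z\Delta w-w\Delta z\ge c\,(z^2+|w|).$$

Let $E(r)=\int_{B_r}(z^2+|w|)$. For $1\le r<s\le2$, multiply by a cut-off $\varphi$ between $B_r$ and $B_s$ and integrate by parts. With (A.1) we obtain

$$cE(r)\le\int w\,(2\nabla\varphi\cdot\nabla z+z\Delta\varphi)\le\frac{C}{(s-r)^2}\|z\|_{C^1(B_s)}E(s)\le\frac{C}{(s-r)^2}E(s)^{1+\gamma},$$

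where $\gamma=1/(2N+6)$ and the constants do not depend on $\delta$ or $L$. Thus $E_i=E(1+2^{-i})$ satisfies $E_{i+1}\le C4^iE_i^{1+\gamma}$. For $\delta$ small and $L$ large, $E_0$ is small enough to force $E_i\to0$. So $z=w=0$ and $u=\psi(a_\lambda)$ in $B_1$.

Suppose now that $a=0$. The case $a=b$ is symmetric. Then $g\le-c$ in $B_L$. For large $L$, Lemma A.2 gives $w<0$ in $B_1$, so $u=0$ there. This proves the first assertion.

Estimate (5.2) is trivial where $\rho\le4L$, and it has just been proved elsewhere for interior wells. Let $a$ be an endpoint well and $\rho(x_0)>4L$. Then $u=\psi(a)$ in $B_{\rho(x_0)-L}$. Lemma A.2, applied to $y-a$, gives $|y-a|\le Ce^{-c\rho}$. Consequently $g$ is within $Ce^{-c\rho(x_0)}$ of a constant in $B_{\rho(x_0)/2}$. By Lemma A.2, so is $w$ near $x_0$. The equations and interior gradient estimates complete the proof. ∎

We next derive a conservation law. Set

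$$\ell=W_\lambda(y)+\nabla w\cdot\nabla y+w(\psi(y)-u).$$

By (2.4), $wu=w^+$ and $\nabla w^+=u\nabla w$ a.e. Using both equations we find

$$\nabla\ell=\Delta w\,\nabla y+\Delta y\,\nabla w+D^2y\,\nabla w+D^2w\,\nabla y=\operatorname{div}(\nabla y\otimes\nabla w+\nabla w\otimes\nabla y).$$

For $X\in C_c^\infty(D;\mathbb R^N)$ and $X_\varepsilon(x)=\varepsilon^{-1}X(\varepsilon x)$, this gives

$$\int_G\ell\operatorname{div}X_\varepsilon=\int_G\nabla w\cdot(DX_\varepsilon+DX_\varepsilon^T)\nabla y . \tag{5.3}$$

Since $\psi(y)-u=\Delta y$, estimate (5.2) implies

$$|\ell-W_\lambda(a_\lambda)|\le Ce^{-c\rho}. \tag{5.4}$$

Finally, $\frac{d}{d\lambda}W_\lambda(a_\lambda)=\psi(a_\lambda)$ and $W_{\lambda_0}(a)=0$.

### 5.3. The volume multiplier

**Lemma 5.3.** *There exist $\Lambda,C_0,\varepsilon_0>0$ such that, for $\varepsilon<\varepsilon_0$, the optimal controls of (1.1) are exactly the minimizers over $U$ of*

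$$I_\varepsilon(u)+\Lambda\Big|\int_Du-m\Big| . \tag{5.5}$$

*They satisfy $I_\varepsilon(u)\le C_0$ and $|\lambda-\lambda_0|\le\Lambda\varepsilon$.*

*Proof.* Choose $v\in BV(D;Z)$, constant on each side of a hyperplane, with $\int_D\psi(v)=m$. By Lemma A.2, the state of the control $\psi(v)$ is exponentially close to $v$ away from the hyperplane and from $\partial G$. By (2.3), the minimum of (5.5) is therefore at most some $C_0$ independent of $\Lambda$ and $\varepsilon$.

Minimizers of (5.5) exist. Their first order condition is (2.4) with

$$\lambda=\lambda_0+\Lambda\varepsilon\theta,\qquad|\theta|\le1,\qquad\theta=\operatorname{sign}\Big(\int_Du-m\Big)\ \text{ if }\int_Du\ne m .$$

It suffices to find $\Lambda$ and $\varepsilon_0$ for which all minimizers lie in $U_{ad}$.

If there are none, then for each $n$ we find $\varepsilon=\varepsilon_n<n^{-2}$ and a minimizer $u=u_n\notin U_{ad}$ for $\Lambda=n$. Then $|\lambda-\lambda_0|=n\varepsilon\to0$. Since $I_\varepsilon\ge-C$, we also have $\int_Du\to m$. Lemmas 3.1 and 5.2 apply, with constants independent of $n$.

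In the one-phase case they give $\int_Du=|D|\psi(\alpha_\lambda)+O(\varepsilon)$. Moreover $\psi(\alpha)=\bar m$ and

$$\frac{d}{d\lambda}\psi(\alpha_\lambda)=-\frac{\psi'(\alpha_\lambda)^2}{W_\lambda''(\alpha_\lambda)}\le-c .$$

Hence $|\int_Du-m|=\theta(\int_Du-m)\le(C-cn)\varepsilon$, which is absurd for large $n$.

In the two-phase case, Theorem 4.1 shows that a subsequence of the sets $\Omega_n=\{x\in D:y>(\alpha+\beta)/2\}$ converges in measure to a set $\Omega$ with $0<|\Omega|<|D|$. Since $D$ is connected, there is $X\in C_c^\infty(D;\mathbb R^N)$ with $\int_\Omega\operatorname{div}X\ne0$. From (5.2)–(5.4) and Lemma 3.1 we get

$$\Big|\big(W_\lambda(\beta_\lambda)-W_\lambda(\alpha_\lambda)\big)\int_{\Omega_n}\operatorname{div}X\Big|\le C\varepsilon .$$

The first factor has modulus at least $c|\lambda-\lambda_0|=cn\varepsilon$. This is again absurd for large $n$. ∎

### 5.4. Location of the transition set

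Let $u$ be optimal. For a ball $B_R=B_R(x_0)\subset G$ and a well $a$, we put

$$e(R)=R^{1-N}\int_{B_R}W(y),\qquad V_a(R)=R^{-N}\big|B_R\cap[|y-a|>\delta/2]\big| .$$

**Lemma 5.4.** *For $R\ge100$ and every $a\in Z$,*

$$e(R/2)\le C\big(V_a(R)+e(R)/R+\varepsilon^2R^2\big). \tag{5.6}$$

*In particular $e(R/2)\le C$. Moreover there are $\eta,r_0,R_0>0$ such that $x_0\notin\Gamma$ whenever $e(R)\le\eta$ for some $R\in[R_0,r_0/\varepsilon]$ with $B_R\subset G$.*

*Proof.* By averaging, there is $r\in[R/2,R-5]$ such that

$$\int_{B_{r+5}\setminus B_{r-4}}\big(W(y)+\mathbf 1_{[|y-a|>\delta/2]}\big)\le CR^{N-1}\big(V_a(R)+e(R)/R\big). \tag{5.7}$$

Let $z=y+\zeta^k(a-y)$, where $\zeta$ is a cut-off between $B_r$ and $B_{r+1}$. Cover $B_{r+1}\setminus B_r$ by unit balls centred in it, with bounded overlap of the quadrupled balls.

If $|y-a|\le\delta$ on the tripled ball, we apply Lemma 3.3. Otherwise the quadrupled ball meets $[|y-a|>\delta/2]$ in a set of measure at least $c$, and we use the boundedness of $W(z)$ and $\mathcal Az$. Since $z=a$ in $B_r$, the integral $\int_{B_{r+1}}(W(z)+d(\mathcal Az))$ is bounded by a constant times the right-hand side of (5.7).

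Let $\tilde u$ be the control given by Lemma 3.2. Because $z-y$ has compact support,

$$\Big|\int_G(\tilde u-u)\Big|\le\int_Gd(\mathcal Az)+C\int_G|z-y| .$$

The minimality of $u$ in (5.5) then gives, for $\Lambda\varepsilon\le1$,

$$\int_{B_{r+1}}W(y)\le\int_{B_{r+1}}\big(W(z)+(K+1)d(\mathcal Az)\big)+C\varepsilon\int_{B_R}|y-a| .$$

We have $|y-a|\le C\sqrt{W(y)}$ where $|y-a|\le\delta/2$, and $\varepsilon R\le C$. By Young's inequality the last term is at most $CR^{N-1}(V_a(R)+e(R)/R+\varepsilon^2R^2)$. This proves (5.6). The bound $e(R/2)\le C$ follows from $V_a\le C$ and $e(R)\le CR$.

In the one-phase case,

$$V_\alpha(R)\le Ce(R)/R . \tag{5.8}$$

In the two-phase case we apply the Sobolev–Poincaré inequality to $\chi(y)$ and use (3.1). One of the sets $B_R\cap[\chi(y)=a]$ then has measure at most $C(\int_{B_R}W(y))^{N/(N-1)}$. Hence $\min_aV_a(R)\le C(e(R)^{N/(N-1)}+e(R)/R)$. In both cases

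$$e(R/2)\le C_1\big(e(R)^{N/(N-1)}+e(R)/R+\varepsilon^2R^2\big).$$

Choose successively $R_0\ge\max(100,3C_1)$, then $\eta$ with $3C_1\eta^{1/(N-1)}\le1$ and $\eta R_0^{N-1}<c_*$, and then $r_0$ with $3C_1r_0^2\le\eta$. The bound $e\le\eta$ is preserved when the radius is halved, until the radius lies in $[R_0/2,R_0)$. Then $\int_{B_1}W(y)<c_*$, and $x_0\notin\Gamma$ by (3.1). ∎

### 5.5. Proof of Theorem 5.1

*Step 1 (plateaus and limit problem):* Let $T_\varepsilon=\varepsilon(\overline G\cap[\rho\le L])$. Assertion (1) follows from Lemmas 3.1, 5.2 and 5.3.

By Theorem 4.1, along a subsequence the optimal states converge to some $v\in BV(D;Z)$ with $\int_D\psi(v)=m$. By (1), $u_\varepsilon\to\psi(v)$ in $L^1(D)$. Let $v'\in BV(D;Z)$ satisfy the same constraint, and let $u'_\varepsilon$ be given by Theorem 4.1(3). Then $\int_Du'_\varepsilon\to m$, so Lemma 5.3 yields

$$\mathcal E(v)\le\liminf I_\varepsilon(u_\varepsilon)\le\limsup I_\varepsilon(u_\varepsilon)\le\mathcal E(v').$$

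This proves (2). It also shows that $I_\varepsilon(u_\varepsilon)\to\mathcal E(v)$, and that $\Omega=[v=\beta]$ solves (5.1) in the two-phase case.

*Step 2 (the layer):* In the one-phase case, let $R\ge R_0$ and $B_{4R}(x_0)\subset G$. Then $e(2R)\le C$. By (5.6) and (5.8), $e(R)\le C/R+C\varepsilon^2R^2$. For a fixed large $R$ and small $\varepsilon$ this is less than $\eta$, so $x_0\notin\Gamma$. This proves (3).

In the two-phase case, suppose that $x_\varepsilon\in\varepsilon\Gamma$ converges to $x\in D$, and that $v=a$ a.e. in a ball $B_{5r}(x)\subset D$. Apply Lemma 5.4 at $x_\varepsilon/\varepsilon$ with $R=r/\varepsilon$. Since $e(2R)\le C$ and $V_a(2R)\to0$, we get $\limsup e(R)\le Cr^2$. For small $r$ this contradicts $x_\varepsilon/\varepsilon\in\Gamma$.

Conversely, consider a ball in $D$ on which $v$ is not a.e. constant. For small $\varepsilon$ it contains points where $y\in N_\alpha$ and points where $y\in N_\beta$. By continuity it meets $\varepsilon\Gamma$. As $\partial D\subset\varepsilon\Gamma$, the Hausdorff convergence follows.

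*Step 3 (the Gibbs–Thomson law):* Extract a subsequence along which $(\lambda_\varepsilon-\lambda_0)/\varepsilon\to\vartheta$, and write $\lambda=\lambda_\varepsilon$. For $X\in C_c^\infty(D;\mathbb R^N)$ and small $t$, let $\Phi_t=\mathrm{id}+tX_\varepsilon$. Let $\hat u,\hat y,\hat p$ be the compositions of $u,y,p$ with $\Phi_t^{-1}$. Consider the Lagrangian

$$\mathcal L(u,y,p)=\int_G\Big(\tfrac12(y-y^\dagger)^2+\lambda u+\nabla p\cdot\nabla y+p(\psi(y)-u)\Big)=\int_G(\ell+c_0).$$

We change variables in $\mathcal L(\hat u,\hat y,\hat p)$ and expand in $t$. The linear term vanishes by (5.3). Since $|W_\lambda(a_\lambda)|\le C\varepsilon$, estimates (5.2), (5.4) and Lemma 3.1 give

$$|\mathcal L(\hat u,\hat y,\hat p)-\mathcal L(u,y,p)|\le Ct^2\int_G\big(|\ell|+|\nabla y||\nabla w|\big)\le Ct^2\varepsilon^{1-N}.$$

The same change of variables in the weak formulations shows that $\partial_p\mathcal L$ and $\partial_y\mathcal L$ at $(\hat u,\hat y,\hat p)$ are bounded in $H^{-1}(G)$ by

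$$C|t|\big(\|\nabla y\|_{L^2}+\|\Delta y\|_{L^2}+\|\nabla w\|_{L^2}+\|\Delta w\|_{L^2}\big)\le C|t|\varepsilon^{(1-N)/2}.$$

Since $\psi'\ge\kappa$, it follows that $\|y_{\hat u}-\hat y\|_{H^1(G)}\le C|t|\varepsilon^{(1-N)/2}$. As $\hat p$ is bounded, Taylor's formula gives

$$|\mathcal L(\hat u,y_{\hat u},\hat p)-\mathcal L(\hat u,\hat y,\hat p)|\le Ct^2\varepsilon^{1-N}.$$

On a control and its state, $\mathcal L$ equals the tracking cost plus $\lambda\int u$. Therefore

$$I_\varepsilon(\hat u)+\frac{\lambda-\lambda_0}\varepsilon\int_D\hat u\le I_\varepsilon(u)+\frac{\lambda-\lambda_0}\varepsilon\,m+Ct^2 .$$

We let $\varepsilon\to0$, using Theorem 4.1(2) and Step 1. With $\Omega_t=(\mathrm{id}+tX)(\Omega)$, we obtain

$$\sigma P(\Omega_t;D)+\vartheta[\psi]\,|\Omega_t|\le\sigma P(\Omega;D)+\vartheta[\psi]\,|\Omega|+Ct^2 .$$

The left-hand side is differentiable in $t$, so its derivative vanishes at $0$. This means $\sigma H+\vartheta[\psi]=0$, which completes the proof of (4). ∎

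## 6. Binary controls

The next result relies on oscillating perturbations, as in [22].

**Proposition 6.1.** *Let $u$ be optimal, for any $\varepsilon>0$. Then $W_\lambda'(y)=0$ and $W_\lambda''(y)\ge0$ a.e. in $[0<u<1]$. In particular $u\in\{0,1\}$ a.e. in each of the following cases:*

1. *$f''<0$ on $[0,1]$;*
2. *$W''<0$ at every zero of $W'$ in $[0,b]$, and $\varepsilon$ is small.*

*Proof.* Almost everywhere in $[0<u<1]$ we have $w=0$, hence $\Delta w=0$. By (2.5), $W_\lambda'(y)=0$ there. Moreover $1+\psi''(y)p=W_\lambda''(y)$ there.

Suppose that $W_\lambda''(y)<0$ on a subset of positive measure. Then there is a compact set $S\subset G$ of positive measure, with an open neighbourhood $O$, such that $c\le u\le1-c$ on $S$ and $1+\psi''(y)p\le-c$ on $O$.

For a bounded function $\varphi$ with zero mean that vanishes outside $S$, let $z\in H^1_0(G)$ solve $-\Delta z+\psi'(y)z=\varphi$. These functions $z$ form an infinite-dimensional space. The second derivative of the cost in the direction $\varphi$ is $\int_G(1+\psi''(y)p)z^2$, and it is nonnegative. Hence $\|z\|_{L^2(G)}\le C\|z\|_{L^2(G\setminus O)}$.

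Caccioppoli's inequality bounds $\|\theta z\|_{H^1}$ by $C\|z\|_{L^2}$, where $\theta$ is a cut-off equal to $1$ outside $O$ and to $0$ near $S$. By Rellich's theorem, the $L^2$ unit ball of this space is precompact. This is a contradiction.

If $W_\lambda'(t)=0$, then $W_\lambda''(t)$ equals (2.1), which gives case (1). In case (2) the hypothesis persists for $W_\lambda$ when $\lambda$ is close to $\lambda_0$, and Theorem 5.1(1) applies. ∎

When $f$ is concave, the surface tension can be computed.

**Proposition 6.2.** *If $f''<0$ on $[0,1]$, then*

$$\sigma=\int_0^b\frac{W}{h},\qquad h(t)^2=2\min\Big\{\int_0^t\psi,\ \int_t^b(1-\psi)\Big\},\quad h\ge0 .$$

*Proof.* Let $t_*$ be the point where the two integrals agree. Then $hh'=\psi-\mathbf 1_{[t>t_*]}$. The solution of $Y'=h(Y)$, $Y(0)=t_*$, satisfies $-Y''+\psi(Y)=\mathbf 1_{(0,\infty)}$ and tends exponentially to the wells. Gluing $Y(x_N)$ to $q$ near $\partial Q_R$ and letting $R\to\infty$ gives $\sigma\le\int_{\mathbb R}W(Y)=\int_0^bW/h$.

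For the converse, set $\omega(t)=h(t)\int_{t_*}^tW/h^3$. Then

$$\omega'h^2=W+\omega\psi-\omega^+ . \tag{6.1}$$

Since $W$ is a concave function of $\psi$ that vanishes at both ends, $W/\psi$ is nonincreasing. For $t<t_*$ this yields

$$|\omega(t)|=h(t)\int_t^{t_*}\frac W\psi\,\frac{h'}{h^2}\le\frac{W(t)}{\psi(t)} .$$

Symmetrically, $0\le\omega\le W/(1-\psi)$ for $t>t_*$. Thus $\omega'\ge0$ by (6.1), and $|\omega|\le\max|f'+\lambda_0|\le K$. In particular $\omega$ extends continuously to $[0,b]$.

Let $z$ be a competitor in $Q_R$. We have $Kd(\mathcal Az)\ge\omega(z)\mathcal Az-\omega(z)^+$. The normal derivative of $z$ vanishes on $\partial Q_R$, so we may integrate by parts, first with Lipschitz truncations of $\omega$ and then by monotone convergence. With (6.1) we obtain

$$F(z,Q_R)\ge\int_{Q_R\cap[0<z<b]}\omega'(z)\big(h(z)^2+|\nabla z|^2\big)\ge(2R)^{N-1}\,2\int_0^b\omega'h .$$

The last step uses $h^2+|\nabla z|^2\ge2h|\partial_Nz|$ on vertical lines. Finally, $2\int_0^b\omega'h=\int_0^b(\omega'h-\omega h')=\int_0^bW/h$. ∎

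The wall energies can be computed for large targets.

**Proposition 6.3.** *In the two-phase case, suppose that $\alpha=0$ and $y^\dagger\ge b$. Then $\tau_0=0$ and $\tau_\beta=\sigma$. Hence $\mathcal E(v)=\sigma P([v=\beta];\mathbb R^N)$.*

*Proof.* Here $j(t)=\frac12(t-y^\dagger)^2-c_0$ decreases on $[0,b]$ and $j(0)=0$. From $W(\beta)=0$ we get $\lambda_0>0$. Thus $I_\varepsilon\ge0=I_\varepsilon(0)$, and Theorem 4.1 gives $\tau_0=0$.

Let $D'\supset\overline D$ be a ball, and define $I'_\varepsilon$ on $D'$ with the same $\lambda_0$ and $c_0$. Extending a control by zero to $D'$ increases its state, so $I'_\varepsilon(u)\le I_\varepsilon(u)$. Take the controls of Theorem 4.1(3) for $v\equiv\beta$ in $D$. By Theorem 4.1 in $D'$, their states in $D'$ converge to $\beta\mathbf 1_D$, and $\sigma\mathcal H^{N-1}(\partial D)\le\tau_\beta\mathcal H^{N-1}(\partial D)$.

As a Γ-limit, $\mathcal E$ is lower semicontinuous. Approximating $D$ from inside by sets with converging perimeters gives $\tau_\beta\le\sigma$. ∎

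**Corollary 6.4.** *Let Assumptions 2.1 and 2.2 hold with $Z=\{0,b\}$ and $y^\dagger\ge b$. Suppose that $W''<0$ at every zero of $W'$ in $[0,b]$. Then, for small $\varepsilon$, every optimal control is a characteristic function. Every limit of the optimal sets as $\varepsilon\to0$ minimizes $P(\Omega;\mathbb R^N)$ among the subsets of $D$ of measure $m$.*

*If $D$ contains a ball of measure $m$, every limit is a ball. If in addition $D$ is a spherical shell, then for small $\varepsilon$ no optimal control is radial, and none is isolated in $L^2(D)$.*

*Proof.* Combine Theorem 5.1, Propositions 6.1 and 6.3, and the isoperimetric inequality. A ball contained in a shell is not invariant under the rotations of the shell, so optimal controls are not radial for small $\varepsilon$. The orbit of each under $SO(N)$ is then a connected set of optimal controls with more than one point. ∎

## 7. Examples

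**7.1. The experiments of [4].** After rescaling, the data of [4, Section 6.2] are $\psi(t)=e^t-1$ with $y^\dagger=10$, and $\psi=\arctan$ with $y^\dagger=1$, on a square. Expression (2.1) equals, respectively,

$$1+y^\dagger-t\qquad\text{and}\qquad\frac{1+3t^2-2y^\dagger t}{1+t^2}.$$

Both are positive on $[0,b]$. For small $\varepsilon$, every optimal control therefore equals a constant $\bar m+O(\varepsilon)$ at distance more than $C\varepsilon$ from the boundary. This accounts for the intermediate regions reported in [4].

**7.2. Two intermediate phases.** For $\psi=\arctan$, the function $f$ ceases to be convex when $y^\dagger$ exceeds $\sqrt3$. Just above this value, $f''$ is negative exactly on a small interval near $\pi/6$. The envelope $f^{**}$ is then affine on a slightly larger interval $[s_1,s_2]\subset(0,1)$, with $f''(s_i)>0$. For $s_1<\bar m<s_2$, Theorem 5.1 applies with two interior wells. For small $\varepsilon$ the optimal controls have two exact plateaus, at the heights $s_i+O(\varepsilon)$.

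**7.3. Isoperimetric designs.** For $\psi=\arctan$ we have $b=\tan1$. The difference between $f$ and its chord is

$$y^\dagger(bs-\tan s)+\tfrac12(\tan^2s-b^2s).$$

The function $bs-\tan s$ is positive on $(0,1)$, has nonzero slopes at both ends, and has a single critical point, which is a nondegenerate maximum. Hence Corollary 6.4 applies for all sufficiently large $y^\dagger$ and every $m$.

Finally, let $\psi(t)=\log(1+t)$ on $[0,e-1]$ and $y^\dagger>2e-1$. Then $f''<0$. The optimal controls are binary for every $\varepsilon$, Corollary 6.4 applies, and $\sigma$ is given by Proposition 6.2.

## Appendix A. Elliptic estimates

**Lemma A.1.** *Let $z\in H^1_0(G)$ with $|z|+|\Delta z|\le M$. Then $|\nabla z|\le CM$ and $\|z\|_{H^2(G\cap B_1(x))}\le CM$ for all $x$. If $B_3(x)\subset G$, then $\|z\|_{C^{1,1/2}(B_2(x))}\le CM$. The constant does not depend on $\varepsilon\le1$.*

*Proof.* The domains $G$ satisfy a uniform exterior ball condition, so a barrier gives $|z|\le CM\operatorname{dist}(\cdot,\partial G)$. The gradient and Hölder bounds then follow from interior estimates [16]. The $H^2$ bound is the usual local estimate if $D$ is of class $C^2$. If $D$ is convex, apply $\|D^2\varphi\|_{L^2}\le\|\Delta\varphi\|_{L^2}$ [18, Chapter 3] to cut-offs $\varphi$ of $z$. ∎

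If $\|z\|_{C^{1,1/2}(B_2)}\le C$, the Gagliardo–Nirenberg inequality gives

$$\|z\|_{C^1(B_r)}\le C\|z\|_{L^2(B_r)}^{1/(N+3)},\qquad1\le r\le2 . \tag{A.1}$$

**Lemma A.2.** *Let $-\Delta z+V(z-g)=0$ in $B_R(x_0)$, where $V\ge\kappa$ is bounded and $|z|,|g|\le M$. Then*

$$\inf g-CMe^{-cR}\le z(x_0)\le\sup g+CMe^{-cR}.$$

*Proof.* Let $\phi$ be the radial solution of $\Delta\phi=\kappa\phi$ with $\phi(x_0)=1$. It grows exponentially. Compare $z$ with $\sup g+2M\phi/\phi|_{\partial B_R}$ and with $\inf g-2M\phi/\phi|_{\partial B_R}$. ∎
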